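# Past the Dynamic-Range Wall: Sharp Exponents for Passive Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

One stage of conductances with on/off ratio $R$ can give a chosen source half the weight only among $N\le R+1$ sources. Bruce (2026) proves this wall and notes that it does not cover cascades. We determine what arbitrary passive linear networks can do. Fix $R>1$ and a target weight $w\in(0,1)$, and put $\Gamma=\big((\sqrt R+1)/(\sqrt R-1)\big)^2$. A fixed resistor network can be switched to give weight $w$ to any one of $N$ sources, for every $N$. The least read energy, defined as output resistance times mean dissipated power, is $N^{\Gamma+o(1)}$. The least number of identical devices is $N^{\max\{1,\Gamma/2\}+o(1)}$. It is linear for $R>17+12\sqrt2\approx33.97$ and polynomially superlinear below that ratio. The lower bounds follow from an inequality, valid on every finite graph, that limits how far a bounded change of conductances can raise a hitting probability. An explicit network attains its leading constant. Without reciprocity, linearly many edges suffice at every $R>1$. The same inequality applies to tethered softmax attention with a fixed symmetric mask and bias and with auxiliary tokens. If each of $N$ tokens must be able to put half its weight on any other, one pair at a time, then symmetric scores need, and can make do with, a logit range of $(2+o(1))\ln\ln N$. All statements concern ideal steady states, with settings chosen in knowledge of the target.

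## 1 Introduction: one stage has a wall, a network has a price

A router that normalizes $N$ positive weights, all within a factor $R$ of one another, gives its target at most $R/(R+N-1)$. For softmax this is the dispersion of bounded logits (Veličković et al., 2025). Bruce (2026) states it as a lower bound on logit range (Proposition 14(c) there) and as a wall for analog hardware (Proposition 19). That paper also shows that a passive circuit computes the fixed point of a tethered router with a reversible kernel (Proposition 20). It quotes on/off ratios of 2 to 100 for analog devices, so the wall is close.

The wall is proved for a single stage, and Bruce (2026) explicitly leaves cascades outside it. The lower bounds of that paper also fix no rate at which one resource can replace another. We ask whether wiring can replace dynamic range, and at what rate.

Two natural attempts fail. Unreliable relays can be composed into a reliable one (Moore & Shannon, 1956), but poor variable resistors cannot be composed into a good one: by Rayleigh monotonicity, every two-terminal network of them still has on/off ratio at most $R$. A binary tree with the path to the target switched on leaks a share of the current at every level.

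Nevertheless the wall can be passed at every $R>1$, at a polynomial cost whose exponent we find exactly. We know of no earlier superlinear lower bound for this problem.

**Contributions.**

- The optimal exponents of read energy and device count for passive linear selection, at fixed on/off ratio and fixed target weight. One family of networks attains both (Section 2).
- A steering inequality for hitting probabilities on arbitrary finite graphs, with the best possible leading constant (Sections 3 and 4).
- A separation between reciprocal and non-reciprocal routing. For all-pairs tethered attention with auxiliary tokens and a fixed symmetric bias, symmetric scores need range $(2+o(1))\ln\ln N$, while any positive range suffices for asymmetric scores (Section 5).

Appendix A contains all proofs.

## 2 Selection has two costs: energy and devices

**Networks.** A *network* is a finite connected multigraph with *base conductances* $c_e>0$, a set $\partial$ of clamped nodes and a read node $o\notin\partial$. The clamped nodes include $N\ge2$ *sources*. Any others are *nulls*, held at zero. A *setting* replaces each $c_e$ by $a_ec_e$ with $a_e\in[1,R]$. The *base setting* has every $a_e=1$.

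Fix a setting. For $j\in\partial$, let $u_j$ be the potential that equals 1 at $j$, equals 0 on the rest of $\partial$, and is harmonic elsewhere. If the sources are clamped at values $x_j$, the read node shows $\sum_jw_jx_j$, with *weights* $w_j=u_j(o)$. By reciprocity, $w_j$ is also the current that leaves at $j$ when $\partial$ is grounded and a unit current enters at $o$. Equivalently, it is the probability that the network's random walk from $o$ first meets $\partial$ at $j$ (Doyle & Snell, 1984).

Write $\rho$ for the effective resistance from $o$ to $\partial$. Write $C_j$ for the effective conductance from $j$ to the rest of $\partial$, which is the power that $u_j$ dissipates.

An *$(N,R,w)$-selector* is a network together with one setting for each source $t$, in which $w_t\ge w$. The graph and the base conductances are arbitrary but may not depend on $t$.

**Energy.** The *read energy* of a selector is

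$$E=\max_t\ \rho\sum_{j=1}^NC_j,$$

with $\rho$ and $C_j$ evaluated in the setting for $t$. It is unchanged when all conductances are multiplied by one number.

The name has a physical motive. With independent uniform signs at the sources, the mean power is $\sum_jC_j$. The variance of time-averaged thermal noise at the read node is proportional to $\rho$ divided by the averaging time (Nyquist, 1928). So a read at a fixed noise level dissipates energy proportional to $E$. The proofs use only the definition.

**Devices.** A *unit selector* has every $c_e=1$, so each edge is one device with conductance in $[1,R]$. Its *size* $m$ is its number of edges.

Put

$$k=\frac{\sqrt R-1}{\sqrt R+1},\qquad \gamma=\frac{(\sqrt R-1)^2}{4\sqrt R},\qquad \Gamma=\frac1{k^2}=1+\frac1\gamma .$$

The conditions $\Gamma<2$, $\gamma>1$ and $R>R_*=17+12\sqrt2$ are equivalent.

**Theorem 1 (The price of passive selection).** *Fix $R>1$ and $0<w<1$. Implied constants may depend on both.*

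*(a)* Lower bounds. *For large $N$, every $(N,R,w)$-selector has*

$$\ln E\ \ge\ \Gamma\ln N-O\big(\sqrt{\ln N\,\ln\ln N}\big).$$

*Every unit selector also has $m\ge\max\{N,\sqrt{E/(2R)}\}$.*

*(b)* Construction. *For every $\varepsilon>0$ there is $\sigma>0$ such that, for all large $N$, some unit $(N,R,1-N^{-\sigma})$-selector has*

$$E\le N^{\Gamma+\varepsilon}\qquad\text{and}\qquad m\le N^{\max\{1,\Gamma/2\}+\varepsilon}.$$

*Its settings use only the values $1$ and $R$.*

*(c)* Linear size. *If $R>R_*$, there are unit $(N,R,w)$-selectors of size $O(N)$.*

So the optimal energy is $N^{\Gamma+o(1)}$ and the optimal size is $N^{\max\{1,\Gamma/2\}+o(1)}$ (Table 1). Neither exponent depends on $w$. Asking for one percent of the weight costs the same power of $N$ as asking for almost all of it.

| On/off ratio $R$ | Largest $N$ for one stage, $w=\frac12$ | Energy exponent | Size exponent |
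|---|---|---|---|
| 2 | 3 | 33.97 | 16.99 |
| 4 | 5 | 9 | 4.5 |
| 10 | 11 | 3.71 | 1.85 |
| $R_*\approx33.97$ | 34 | 2 | 1 |
| 100 | 101 | 1.49 | 1 |

Table 1: The one-stage wall of Bruce (2026) and the exponents of Theorem 1. The entries are evaluations of the formulas.

## 3 Steering is paid for in impedance

In the base setting some source has weight at most $1/N$, and its own setting must lift that weight to $w$. A lower bound must therefore limit how far a bounded change of conductances can move a hitting probability.

Such changes can have large effects. They can destroy the Liouville property (Benjamini, 1991) and change mixing times by unbounded factors (Ding & Peres, 2013). The spanning-forest formula gives the general bound that a weight grows by at most $R^n$, where $n$ counts the free nodes (Pitman & Tang, 2018; see Guha, 2026, §7.4, for a recent use). For selectors this yields only $n\ge\ln(wN)/\ln R$. The following inequality replaces the node count by the logarithm of a ratio of impedances.

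**Proposition 2 (The steering inequality).** *Let $R>1$. Suppose that a source $t$ has weight $p$ and conductance $C_t=C$ in the base setting. Suppose that in another setting it has weight at least $w>0$ and the resistance is $\rho$. Put $M=\max\{1,\,4RC\rho/(3w^2)\}$. Then for every $\delta\in(0,1]$,*

$$\ln\frac1p\ \le\ \Big(1+\frac{\gamma(1+\delta)^2}{\delta}\Big)\Big(\delta\ln M+\ln\frac{2(1+\delta)}{\delta^2w}\Big).$$

*In particular, at fixed $R$ and $w$, $\ln(1/p)\le(\gamma+o(1))\ln M$ as $M\to\infty$.*

A selector thus needs $C_t\rho\ge N^{1/\gamma-o(1)}$ for a typical source, and summing over sources gives the exponent $\Gamma$. With $m$ identical devices, $\rho$ and $\sum_jC_j$ are each $O(m)$, which explains $\Gamma/2$.

The proof uses powers of a solution as test functions, as Moser (1961) does. Here there are two solutions, one for each setting, and each equation is tested against a product of powers of both. The constant $\gamma$ comes from the discriminant of the resulting quadratic form.

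**The same constant in the plane.** The number $k^2=1/\Gamma$ also occurs for quasiconformal maps of dilatation $\sqrt R$. The image of Lebesgue measure under a $k$-quasisymmetric map has dimension at least $1-k^2$ (Prause & Smirnov, 2011). That proof uses holomorphic motions, and the companion bound $1+k^2$ for quasicircles is not attained for small $k$ (Ivrii, 2016). Proposition 2 needs no planar structure, and on general graphs its constant is attained. We claim no implication between the two results.

## 4 A drifting score attains the bound

Write $\bar\rho$ for the resistance in the base setting and $\bar C$ for the largest source conductance $C_j$ in that setting. Every setting has $\rho\le\bar\rho$ and $C_j\le R\bar C$. Hence $E\le RN\bar\rho\bar C$.

**Proposition 3 (The block).** *Fix $R>1$, $\kappa>1/\gamma$ and $\xi\in(0,1)$. For all large $n$ there is an $(n,R,1-\xi)$-selector with $\bar\rho\bar C\le n^\kappa$. It has rational base conductances, no nulls, and settings with values in $\{1,R\}$.*

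Some source of this selector has base weight at most $1/n$, while $M=O(n^\kappa)$. So the leading constant $\gamma$ of Proposition 2 cannot be lowered.

**One score per source.** The block is layered, and its conductances grow by a factor $e^h$ per layer, with $h$ small. A node records one integer score for each source. Crossing a layer moves each score up or down by one. In the base setting the scores are independent, and a score $s$ has probability of order $e^{-khs}$.

To select $t$, switch on every edge that raises score $t$. That score then climbs at about $k$ units per layer, and the other scores keep their distribution. After $L$ layers it is the largest of about $e^{k^2hL}$ scores, while the conductance has grown by $e^{hL}$. This is the exponent $\Gamma=1/k^2$. The independent scores play the part of the independent codewords in Shannon's (1948) random coding argument.

**From a block to a small network.** The block has exponentially many nodes, so we use it at one fixed size and arrange copies in a tree. Each level sends a small share of the current to a wrong child. An outer code assigns leaves to sources and absorbs those errors. This is concatenation (Forney, 1966) with a greedy code (Gilbert, 1952). Codes have been used before to widen voltage margins in resistor demultiplexers (Kuekes et al., 2006).

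Weak conductances near the root are built from long chains of devices, and strong ones near the leaves from parallel bundles. Balancing the two costs gives the size exponent. Above $R_*$ the chains cost less than the leaves, and a further recursion brings the size down to $O(N)$.

## 5 Reciprocity is what costs

Reciprocity is known to restrict which response matrices a passive network can realize at any size (Vu et al., 2026). In selection it changes the size required.

**Proposition 4 (Without reciprocity, size is linear).** *Let a walk at $x$ move to a neighbour $y$ with probability proportional to $a_{xy}\in[1,R]$, where $a_{xy}$ may differ from $a_{yx}$. Fix $R>1$ and $w<1$. There is a tree with $O(N)$ edges and at least $N$ leaves such that, for each leaf $t$, some choice of $a$ makes $t$ the first leaf reached from the root with probability at least $w$.*

The construction biases every step toward the target. This is a standard device in noisy search and controlled random walks (Feige et al., 1994; Azar et al., 1996; Olesker-Taylor et al., 2024). We include it for the comparison with Theorem 1.

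**Tethered attention.** Take a finite set of tokens and a fixed symmetric matrix $K\ge0$ with positive row sums $d_i$. Its zeros are a mask, and the logarithms of its other entries are a bias, which need not be bounded. Given scores $s_{ij}\in[0,B]$ and $0<\alpha<1$, put

$$P_{ij}=\frac{K_{ij}e^{s_{ij}}}{\sum_lK_{il}e^{s_{il}}},\qquad T=(1-\alpha)(I-\alpha P)^{-1}.$$

Then $TX_0$ is the fixed point of the tethered iteration $X\mapsto(1-\alpha)X_0+\alpha PX$ of Bruce (2026, Proposition 4).

Call $N$ of the tokens *users*; the others are auxiliary. The router $(K,\alpha)$ *serves all pairs* if, for every two distinct users $o$ and $t$, some scores give $T_{ot}\ge\frac12$. With the single step $P$ in place of $T$, this needs $B\ge\ln(N-2)$ whatever $K$ is, because some $t$ has $K_{ot}/d_o\le1/(N-1)$.

**Theorem 5 (The logit range of tethered attention).** *Let $N\ge2$ and $B>0$.*

*(a) If a router serves all pairs with symmetric scores, then*

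$$\ln(N-1)\le e^{B/2}(B+4),$$

*for every $K$, every $\alpha$ and any number of auxiliary tokens.*

*(b) Put $D=\lceil\log_2N\rceil$. A router with fewer than $4N$ tokens serves all pairs with $B=\ln\big(16D(D+4)\big)$ and symmetric scores $s_{ij}=Bz_iz_j$, where $z_i\in\{0,1\}$.*

*(c) If the scores may be asymmetric, then for every fixed $B>0$ a router with $O(N)$ tokens serves all pairs.*

*In (b) and (c), $K$ and $\alpha$ depend on $N$.*

By (a) and (b), the least range for symmetric scores lies between $2\ln\ln N-2\ln\ln\ln N-O(1)$ and $2\ln\ln N+O(1)$. Iteration lowers the range exponentially, but symmetry keeps it unbounded. The reason is that steering needs the target to have a far lower impedance than the reader, and this cannot hold in both directions. When only one token reads, a fixed range forces polynomially unequal degrees.

**Corollary 6 (One reader).** *Fix $B>0$ and $0<w<1$. Suppose that, for each of $N$ tokens $t\ne o$, some symmetric scores in $[0,B]$ give $T_{ot}\ge w$. Then, for every $\alpha$,*

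$$\frac1{d_o}\sum_td_t\ \ge\ N^{\coth^2(B/4)-o(1)}.$$

*In particular, a mask with no bias, $K_{ij}\in\{0,1\}$, must have that many nonzero entries.*

## 6 What the exponents settle

For passive linear networks, the one-stage wall becomes an exchange rate. Each nat of $\ln E$ buys asymptotically $k^2$ nats of $\ln N$, and no wiring buys more. For device count, an on/off ratio of about 34 separates linear from polynomially superlinear size.

**Limits.** The networks are ideal and linear, with unrestricted layout and node degree. Diodes and amplifiers lie outside the model. We do not charge for wire length, settling time or switching. Settings and scores are chosen in knowledge of the target, so the results concern what a read can express. The lower bounds hold however the settings are found, while the constructions do not compute them from content. The constants in Theorem 1(b) and (c) are very large, and we do not offer these networks as practical designs.

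**Next questions.** At $R=R_*$ we show that the optimal size is $N^{1+o(1)}$, but not whether it is linear. The bounds in Theorem 5(a) and (b) differ by a term of order $\ln\ln\ln N$. We also do not know the exponents for planar networks.

## Use of AI tools

An AI system derived the results and wrote this text. No claim rests on a simulation.

## A Proofs

We use the maximum principle and the following standard facts (Doyle & Snell, 1984; Lyons & Peres, 2016, Chapters 2 and 3).

- Effective resistance is the least energy $\sum_e i_e^2/c_e$ of a unit flow (Thomson's principle).
- Effective conductance is the least power dissipated by a potential with the prescribed boundary values (Dirichlet's principle). In particular, $C_j$ is at most the total conductance of the edges at $j$.
- Raising conductances cannot lower an effective conductance (Rayleigh monotonicity).
- A unit current from one node to ground carries at most one unit along any edge.

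### A.1 Steering

**Proof of Proposition 2.** Let $u$ be the potential $u_t$ of the base setting, so that $0\le u\le1$ and $u(o)=p$. In the other setting $(a_e)$, let $V$ be the potential of a unit current from $o$ to the grounded set $\partial$, and let $w_j$ be the weights. Then $0\le V\le V(o)=\rho$.

*Two identities.* View each edge as an interval $[0,1]$ and extend $u$ and $V$ linearly along it. A dot denotes the derivative along the edge. Write $\int f=\sum_ec_e\int_0^1f$, and write $a$ for the function equal to $a_e$ on edge $e$. Thus $\int\dot u^2=C$.

Let $F$ and $H$ be continuous on the network and absolutely continuous on each edge, with $H=0$ on $\partial$. Since $\dot V$ and $\dot u$ are constant on each edge, summation by parts and Kirchhoff's law give

$$\int a\dot V\dot F=F(o)-\sum_{j\in\partial}w_jF(j),\qquad\int\dot u\dot H=0.\tag{1}$$

*The test functions.* Define $\beta\in(0,1)$ and $\mu>0$ by

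$$\frac1\beta=1+\frac{\gamma(1+\delta)^2}\delta,\qquad\mu=\frac{\beta\sqrt R}{1+\delta}.$$

For $\zeta>0$ put $U=u+\zeta$, and take

$$F=U^\beta V^\delta,\qquad H=-\mu\,U^{\beta-1}V^{1+\delta}.$$

Both vanish on $\partial$ and are absolutely continuous on each edge. Adding the two identities in (1) gives

$$\int\big(a\dot V\dot F+\dot u\dot H\big)=(p+\zeta)^\beta\rho^\delta.\tag{2}$$

Edges on which $V$ is identically zero contribute nothing, and we omit them. Inside any other edge $V>0$. With $x=\dot U/U$ and $y=\dot V/V$, the integrand of (2) equals

$$U^\beta V^{1+\delta}\Big[a\delta\,y^2+\beta(a-\sqrt R)\,xy+\mu(1-\beta)\,x^2\Big].$$

The minimum of the bracket over $x$ is

$$ay^2\Big[\delta-\frac{\beta(1+\delta)}{1-\beta}\cdot\frac{(a-\sqrt R)^2}{4a\sqrt R}\Big].$$

The last fraction equals $\frac14(a/\sqrt R+\sqrt R/a-2)$. It is convex in $a$ and equals $\gamma$ at $a=1$ and at $a=R$, so it is at most $\gamma$. By the choice of $\beta$, the minimum is therefore at least

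$$ay^2\Big[\delta-\frac\delta{1+\delta}\Big]=ay^2\,\frac{\delta^2}{1+\delta}.$$

Put $\eta=\rho/M\le\rho$. We have $U^\beta\ge u$, and $V^{\delta-1}\ge\eta^{\delta-1}$ wherever $0<V<\eta$. Substituting in (2) and letting $\zeta\to0$ gives

$$p^\beta\rho^\delta\ \ge\ \frac{\delta^2}{1+\delta}\,\eta^{\delta-1}\int_{V<\eta}a\,u\,\dot V^2.\tag{3}$$

*Near the boundary.* Apply the first identity in (1) to $F=u\,(\eta-V)_+$. This function equals $\eta$ at $t$ and vanishes at $o$ and on the rest of $\partial$. Hence

$$\int_{V<\eta}a\,u\,\dot V^2=w_t\eta+\int a\,(\eta-V)_+\dot V\dot u.$$

The same identity with $F=-\frac13(\eta-V)_+^3$ gives $\int a(\eta-V)_+^2\dot V^2=\eta^3/3$. Also $\int a\dot u^2\le RC$, and $\eta RC\le3w^2/4$ by the definition of $M$. By Cauchy–Schwarz,

$$\int_{V<\eta}a\,u\,\dot V^2\ \ge\ w\eta-\eta\sqrt{\eta RC/3}\ \ge\ \frac{w\eta}2.$$

With (3), this yields

$$p^\beta\ \ge\ \frac{\delta^2w}{2(1+\delta)}\,M^{-\delta}.$$

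Taking logarithms proves the inequality. The coefficient of $\ln M$ in it is $\delta+\gamma(1+\delta)^2$, so letting $M\to\infty$ and then $\delta\to0$ gives the last claim. □

### A.2 Lower bounds

**Proof of Theorem 1(a).** Let $p_j$ and $C_j$ be the base weights and conductances of the sources. The $N$ numbers $p_j+C_j/\sum_lC_l$ sum to at most 2. So some source $t$ has both $p_t\le2/N$ and $C_t\le(2/N)\sum_lC_l$.

Let $\rho$ be the resistance in the setting for $t$. Each $C_l$ is at least as large in that setting as in the base setting, so $C_t\rho\le2E/N$.

Apply Proposition 2 with $\delta=\sqrt{\ln\ln N/\ln N}$. Since $\delta^{-1}\ln(1/\delta)=O(\delta\ln N)$, it gives

$$\ln N\le\big(\gamma+O(\delta)\big)\ln M+O(\delta\ln N).$$

Thus $\ln M\ge(1/\gamma-O(\delta))\ln N$. For large $N$ this forces $M>1$, and then $M\le8RE/(3w^2N)$. The energy bound follows from $\Gamma=1+1/\gamma$.

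A connected graph with at least $N+1$ nodes has $m\ge N$. In every setting of a unit selector, a path from $o$ to $\partial$ shows that $\rho\le m$, and counting edge ends shows that $\sum_jC_j\le2Rm$. So $E\le2Rm^2$. □

### A.3 The block

**Proof of Proposition 3.** *Parameters.* For $1<\theta<b$ put

$$v=\frac{R(b-\theta)-(b\theta-1)}{R(b-\theta)+(b\theta-1)}.$$

Take $b=e^h$ and $\theta=e^{kh}$ with $h\downarrow0$. Since $(1+k)/(1-k)=\sqrt R$,

$$v\to\frac{R(1-k)-(1+k)}{R(1-k)+(1+k)}=k,\qquad\frac{\ln b}{v\ln\theta}\to\Gamma<1+\kappa.$$

By continuity we can fix rational $1<\theta<b$ and numbers $0<v_0<v_1<v$ with

$$\frac{\ln b}{v_0\ln\theta}<1+\kappa.\tag{4}$$

For an integer $S\ge1$, define a probability distribution $Q$ on $\{0,\dots,S\}^2$ by

$$Q(s,s+1)=Q(s+1,s)=\theta^{-s}/Z\quad(0\le s<S),\qquad Z=2\sum_{s<S}\theta^{-s},$$

with $Q=0$ elsewhere. Its two marginals are the same positive distribution $\pi$. Since $Z\ge2$, we have $\pi(s)\le\theta^{1-s}$. Hence, for every $S$ and every $x\ge0$,

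$$\pi\{s\ge x\}\le\frac{\theta^{2-x}}{\theta-1}.\tag{5}$$

*One score.* Consider the strip with nodes $(\ell,s)$, for $0\le\ell\le L$ and $0\le s\le S$. Join $(\ell,s)$ to $(\ell+1,s')$ with conductance $b^\ell Q(s,s')$, multiplied by $R$ when $s'=s+1$. Merge layer 0 into one node $o$. Let $\nu_{L,S}$ be the law of the score $s$ when the walk from $o$ first reaches layer $L$. We claim that

$$\lim_{L\to\infty}\ \liminf_{S\to\infty}\ \nu_{L,S}\{s\ge v_1L\}=1.\tag{6}$$

First take $L=S=\infty$. Every node, including $o$, has finite total conductance, so the walk is well defined. Call a node interior if $\ell\ge1$ and $s\ge1$. At an interior node the steps

$$(+1,+1),\quad(-1,-1),\quad(+1,-1),\quad(-1,+1)$$

have probabilities proportional to $Rb$, $R\theta$, $b\theta$ and $1$ respectively. Both coordinates of the mean step are positive, and the second divided by the first is $v$.

Consider the free walk on $\mathbb Z^2$ with independent steps of this law. By the strong law of large numbers there is an integer $J$ such that, with positive probability, neither coordinate ever falls more than $J$ below its start. Prefixing $J$ steps $(+1,+1)$ shows that, with some probability $q>0$, neither coordinate ever falls below its start.

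From any node that is not interior, the next node is interior with probability at least $\frac12$. Each time the walk enters the interior, drive it by a fresh copy of the free walk until it leaves. Each such attempt lasts forever with probability at least $q$, so almost surely one does. All the copies obey the strong law almost surely. Therefore $\ell\to\infty$ and $s/\ell\to v$ almost surely, and the score at the first visit to layer $L$ is at least $v_1L$ with probability tending to one.

For fixed $L$, the probability of each finite path from $o$ to layer $L$ converges, as $S\to\infty$, to its probability in the infinite strip. Fatou's lemma gives (6).

*All the scores.* Put $L=\lceil\ln n/(v_0\ln\theta)\rceil$. Then $n\theta^{-v_1L}\le\theta^{-(v_1-v_0)L}\to0$. By (5) and (6), for all large $n$ we can choose $S$ so that

$$\nu_{L,S}\{s\ge v_1L\}-n\,\pi\{s\ge v_1L\}\ \ge\ 1-\xi.\tag{7}$$

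The block has nodes $(\ell,\mathbf s)$ with $0\le\ell\le L$ and $\mathbf s\in\{0,\dots,S\}^n$. Layer 0 is merged into $o$. Join $(\ell,\mathbf s)$ to $(\ell+1,\mathbf s')$ with base conductance

$$b^\ell\prod_{j=1}^nQ(s_j,s'_j)$$

whenever this is positive. The setting for $t$ has $a_e=R$ if $s'_t=s_t+1$, and $a_e=1$ otherwise.

Ground layer $L$, and let $V(\ell,s)$ be the potential of a unit current from $o$ in the strip. Give the node $(\ell,\mathbf s)$ of the block the potential $V(\ell,s_t)$. Both marginals of $Q$ are $\pi$. So in the setting for $t$, the net current out of $(\ell,\mathbf s)$ is $\prod_{j\ne t}\pi(s_j)$ times the net current out of $(\ell,s_t)$ in the strip. This potential therefore satisfies Kirchhoff's law with a unit current at $o$, and the current that reaches $(L,\mathbf s)$ is

$$\nu_{L,S}(s_t)\prod_{j\ne t}\pi(s_j).$$

Now replace layer $L$ by $n$ sources. Split each edge into $(L,\mathbf s)$ into equal parallel parts, one for each index $j$ that maximizes $s_j$, and attach that part to source $j$. All these endpoints are grounded, so no potential changes. Source $t$ receives all the current for which $s_t$ is the strict maximum. By (7), $w_t\ge1-\xi$.

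*Impedances.* The edges into the sources have total base conductance $b^{L-1}$, shared equally by symmetry. Hence $\bar C\le b^{L-1}/n$. Sending $\prod_jQ(s_j,s'_j)$ forward along each edge defines a unit flow with base energy $\sum_{\ell<L}b^{-\ell}$. Hence $\bar\rho\le b/(b-1)$. By (4), for large $n$,

$$\bar\rho\bar C\le\frac b{b-1}\,n^{\ln b/(v_0\ln\theta)-1}\le n^\kappa.\qquad\square$$

### A.4 The cascade

**Lemma 7 (Loading).** *Fix a network and a setting, with quantities $w_j$, $C_j$ and $\rho$. Connect each source to ground through a resistance at most $r$, keep the nulls grounded, and let a unit current enter at $o$. Then the current through source $t$ is at least $w_t-C_tr$, and the resistance from $o$ to ground is at most $\rho+r$.*

**Proof.** Let $V$ be the potential without the added resistances and $W$ the potential with them. At each source $0\le W(j)\le r$. By superposition $W=V+\sum_jW(j)u_j$. The current leaving the network at $t$ is $w_t$ for $V$, is nonnegative for $u_j$ with $j\ne t$, and is $-C_t$ for $u_t$. This proves the first claim. For the second, extend the current of $V$ through the added resistances. The resulting unit flow has energy at most $\rho+r\sum_jw_j^2\le\rho+r$. □

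**Proof of Theorem 1(b).** Fix $\kappa>1/\gamma$ and $0<\xi<1/7$. Take a block from Proposition 3 with $n^\xi\ge2$, and write $\bar\rho_0$ and $\bar C_0$ for its base quantities. Put $\lambda=\lceil2Rn^\kappa/\xi\rceil$. In this proof, implied constants may depend on the block and on $\lambda$, but not on $N$.

*The tree.* Let $D$ be the least integer with $n^{(1-7\xi)D}\ge N$. Arrange copies of the block in a complete $n$-ary tree with levels $i=0,\dots,D-1$. Each source of a block above the last level is identified with the read node of one child. The sources of the last level are the leaves, indexed by words in $\{1,\dots,n\}^D$.

Multiply the conductances at level $i$ by $\lambda^{i-i_0}$, where the integer $i_0\in[0,D]$ is chosen below. To aim at a word $x$, give every block at level $i$ the setting for $x_i$.

Ground the leaves. By Lemma 7 and induction from the leaves, the subtree of a block at level $i$ has resistance at most $2\bar\rho_0\lambda^{i_0-i}$. For a block at level $i$, the loss $C_tr$ in that lemma is therefore at most

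$$R\bar C_0\lambda^{i-i_0}\cdot2\bar\rho_0\lambda^{i_0-i-1}\le\xi.$$

So each block at level $i$ passes at least $1-2\xi$ of its current to child $x_i$.

All subtrees at one level are identical, so all blocks at that level split their current in the same proportions. The leaf reached by a unit current is thus a random word with independent letters, each differing from the corresponding letter of $x$ with probability at most $2\xi$. By Hoeffding's (1963) inequality, it lies within Hamming distance $3\xi D$ of $x$ with probability at least $1-e^{-2\xi^2D}$. This is at least $1-N^{-\sigma}$ for $\sigma=2\xi^2/\ln n$.

*The code.* A Hamming ball of radius $6\xi D$ has at most $2^Dn^{6\xi D}\le n^{7\xi D}$ words. Greedy selection therefore gives $N$ words $x^1,\dots,x^N$ at pairwise distances greater than $6\xi D$. Merge the leaves within distance $3\xi D$ of $x^t$ into source $t$, and make all other leaves nulls. These balls are disjoint and of equal size, so each source has at most $n^D/N$ leaves. We obtain an $(N,R,1-N^{-\sigma})$-selector with

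$$\bar\rho=O(\lambda^{i_0}),\qquad\bar C=O\big(\lambda^{D-i_0}n^D/N\big),\qquad E=O\big((n\lambda)^D\big).\tag{8}$$

*Unit devices.* Consider an edge of base conductance $(f/g)\lambda^j$, with $f$ and $g$ positive integers. If $j\ge0$, replace it by $f\lambda^j$ parallel paths of $g$ unit edges. If $j<0$, replace it by $f$ parallel paths of $g\lambda^{-j}$ unit edges. Give all these edges the multiplier $a_e$ of the edge they replace. No weight, resistance or effective conductance changes.

A block at level $i$ now costs $O(\lambda^{|i-i_0|})$ devices. The function $i\mapsto n^i\lambda^{|i-i_0|}$ is log-convex, so on $[0,D]$ it is largest at an endpoint. Hence

$$m=O\Big(\sum_{i<D}n^i\lambda^{|i-i_0|}\Big)=O\Big(D\max\big\{\lambda^{i_0},\ n^D\lambda^{D-i_0}\big\}\Big).$$

If $\lambda\le n$, take $i_0=D$. Otherwise take $i_0=\lceil D\ln(n\lambda)/(2\ln\lambda)\rceil\le D$. In both cases

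$$m=O\Big(D\max\big\{n^D,\ (n\lambda)^{D/2}\big\}\Big).$$

Finally, $n^D=O(N^{1/(1-7\xi)})$, and $\ln\lambda/\ln n\to\kappa$ as $n\to\infty$. Choose $\kappa$ close to $1/\gamma$, then $\xi$ small, then $n$ large. This gives both bounds in (b) for all large $N$. □

If $\gamma>1$ we may take $\kappa<1$, so that $\lambda\le n$ and $i_0=D$. By (8), the same choices then give

$$m\le N^{1+\varepsilon},\qquad\bar\rho\le N^{1/\gamma+\varepsilon},\qquad\bar C\le N^\varepsilon.\tag{9}$$

### A.5 Linear size

**Proof of Theorem 1(c).** Here $\gamma>1$. Put $\varepsilon=(1-1/\gamma)/8$ and $\omega=1-4\varepsilon$. For all large $q$, let $G_q$ be the unit selector from (9) with $q$ sources. It has weight at least $1-q^{-\sigma}$, size at most $q^{1+\varepsilon}$, $\bar\rho\le q^{1-7\varepsilon}$ and $\bar C\le q^\varepsilon$.

We build unit selectors $H_N$ with size $m_N$, weight at least $1-e_N$ and $\bar\rho\le AN^\omega$. Let $N_0$ be a large constant. The conditions placed on it below do not involve $A$.

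For $N\le N_0$, take one selector $G_q$ with $q\ge N_0$ and $q^{-\sigma}\le(1-w)/2$, and turn its surplus sources into nulls. Choose $A\ge1$ at least as large as its base resistance.

For $N>N_0$, put $q=\lceil\sqrt N\rceil$ and $\Lambda=\lceil Aq^{\omega+2\varepsilon}\rceil$. Replace each edge of $G_q$ by a path of $\Lambda$ edges switched together. Attach a copy of $H_q$ by its read node at each source. Keep $N$ of the $q^2$ resulting sources and make the rest nulls. To select source $j$ of copy $i$, use setting $i$ in $G_q$ and setting $j$ in the copies.

Stretching multiplies the resistance of $G_q$ by $\Lambda$ and divides its source conductances by $\Lambda$. By Lemma 7,

$$e_N\le e_q+q^{-\sigma}+\frac{Rq^\varepsilon}\Lambda\,Aq^\omega\le e_q+q^{-\sigma}+Rq^{-\varepsilon},$$

and, if $N_0$ is large,

$$\bar\rho\le\Lambda q^{1-7\varepsilon}+Aq^\omega\le3Aq^{2\omega-\varepsilon}\le AN^\omega.$$

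The size satisfies $m_N\le qm_q+\Lambda q^{1+\varepsilon}\le qm_q+2Aq^{2-\varepsilon}$. Therefore

$$\frac{m_N}N\le\big(1+N^{-1/2}\big)^2\Big(\frac{m_q}q+2Aq^{-\varepsilon}\Big).$$

Along the recursion $N\mapsto\lceil\sqrt N\rceil$, each term is at most half the one before and at least $\sqrt{N_0}$. So the sum of any fixed negative power of the terms is bounded uniformly in $N$, and this bound tends to zero as $N_0\to\infty$. For large $N_0$ the added errors total at most $(1-w)/2$, which gives $e_N\le1-w$. The same summability bounds $m_N/N$. □

### A.6 Routing without reciprocity

**Proof of Proposition 4.** Take a complete binary tree of depth $\lceil\log_2N\rceil$ and subdivide each edge into $q$ edges. For the target $t$, put $a_{xy}=R$ when $y$ is closer to $t$ than $x$ is, and $a_{xy}=1$ otherwise.

This walk is the random walk of an auxiliary network, in which an edge has conductance $R^{-r}$ when its endpoint nearer to $t$ lies at distance $r$ from $t$. Ground the leaves and let a unit current enter at the root.

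The $h$-th branching node above $t$ lies at distance $hq$ from $t$. Its potential is at most $\sum_{r<hq}R^r\le R^{hq}/(R-1)$. By the maximum principle, the same bound holds throughout its other branch. That branch has $2^{h-1}$ leaves, each attached by an edge of conductance $R^{1-2hq}$. So the current into all wrong leaves is at most

$$\frac R{2(R-1)}\sum_{h\ge1}\big(2R^{-q}\big)^h.$$

This is at most $1-w$ for some $q$ depending only on $R$ and $w$. The tree has $O(qN)$ edges. □

### A.7 Tethered attention

*The circuit.* Put $R=e^B$ and suppose that the scores are symmetric. We use the circuit of Bruce (2026, Proposition 20), allowing diagonal entries. Put $W_{ij}=K_{ij}e^{s_{ij}}$. Join distinct tokens $i$ and $j$ with conductance $W_{ij}$. Join token $i$ to its own clamped node, at value $x_{0i}$, with the *tether conductance* $\frac{1-\alpha}\alpha\sum_lW_{il}$.

Kirchhoff's law at $i$ reads $x_i=(1-\alpha)x_{0i}+\alpha(Px)_i$. So $T_{ot}$ is the weight at $o$ of the clamped node of $t$. Every conductance lies between 1 and $R$ times its value at $s=0$, which we take as the base setting. The base tether conductance is $g_i=\frac{1-\alpha}\alpha d_i$.

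Restrict to the connected component of the reader $o$, which contains every token that can receive positive weight. Then $\rho\le1/g_o$ in every setting. Also $C_t\le g_t$ in the base setting and $C_t\le Rg_t$ in every setting.

**Proof of Theorem 5.** *Part (a).* Let $o$ be a user with the largest $g_o$. Some other user $t$ has base weight $p\le1/(N-1)$. For this pair $C\rho\le g_t/g_o\le1$. Proposition 2 with $w=\frac12$ and $\delta=1$ has $M\le16R/3$, and gives

$$\ln(N-1)\le(1+4\gamma)\ln\frac{128R}3.$$

Now $1+4\gamma=\sqrt R+1/\sqrt R-1\le e^{B/2}$, and $\ln(128/3)<4$.

*Part (b).* The tokens are the nodes of a complete binary tree of depth $D$, and the users are $N$ of its leaves. Put $K_{ij}=1$ on tree edges, $K_{ii}=\Lambda$ at leaves, and $K_{ij}=0$ elsewhere. Choose $\alpha$ so that $(1-\alpha)/\alpha=1/(8\Lambda)$. For the pair $(o,t)$, let $z$ mark the nodes of the path from $o$ to $t$ other than $o$.

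Let $\Lambda\to\infty$. The tether conductance tends to $R/8$ at $t$, to $1/8$ at every other leaf, and to 0 at internal nodes. The limiting Kirchhoff system is nonsingular, so the weights converge to those of the limiting circuit.

In that circuit the first edge of the path has conductance 1, and its other edges, fewer than $2D$ in number, have conductance $R=16D(D+4)$. Let a unit current enter at $o$. Every marked node has potential at most $(2D+8)/R=1/(8D)$, and $o$ has potential at most $9/8$. So at most $9/64$ leaves through the tether of $o$.

At most $2D$ edges branch off the path. Each has conductance 1 and starts at a marked node, so together they carry at most $1/4$. The tether of $t$ therefore receives at least $39/64$. There are finitely many pairs, so one finite $\Lambda$ gives $T_{ot}\ge\frac12$ for all of them.

*Part (c).* Use the subdivided tree of Appendix A.6 with $q=\lceil\ln2/B\rceil$, and take $N$ leaves as users. Put $K_{ij}=1$ on its edges, $K_{ii}=\Lambda$ at its leaves, and $K_{ij}=0$ elsewhere. For the target $t$, put $s_{xy}=B$ when $y$ is closer to $t$ than $x$ is, and $s_{xy}=0$ otherwise.

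Then $P$ is the walk of the auxiliary network in Appendix A.6, with a loop of weight $\Lambda R^{-\operatorname{dist}(j,t)}$ added at each leaf $j$. Its stationary law is proportional to the total weight at each node. As $\Lambda\to\infty$, the stationary mass of $t$ tends to

$$\Big(1+\sum_{h=1}^D2^{h-1}R^{-2hq}\Big)^{-1}\ge\frac23,$$

because $R^{2q}\ge4$. Fix $\Lambda$ so that this mass exceeds $\frac12$ for every target. The chain is finite and irreducible, so every row of $T$ tends to the stationary law as $\alpha\to1$. One $\alpha<1$ therefore serves all pairs. □

**Proof of Corollary 6.** Regard the clamped nodes of the $N$ targets as sources and all other clamped nodes as nulls. The circuit is an $(N,e^B,w)$-selector with

$$E\le R\sum_tg_t/g_o=R\sum_td_t/d_o.$$

Apply Theorem 1(a), and note that $\Gamma=\coth^2(B/4)$ when $R=e^B$. For a mask with no bias, $d_o\ge1$ and $\sum_td_t$ is at most the number of nonzero entries. □
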